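# Approximation using local low-rank models with overlapping patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local low-rank regularizers ask every patch of an image series to have low rank. When the patches overlap these requirements are coupled, and it is not clear which series the model can represent. In this work we study the distance from a series to the set on which the local tail Huber-based regularizer vanishes. We first show that in $d$ spatial dimensions overlap costs exactly $d$ units of rank. Every series is close, on each patch, to one whose overlapping patches all have rank at most $K+d$, with an error controlled by its own rank-$K$ tail on a proportionally larger patch. This needs no smoothness or spectral gap, and it fails for rank $K+d-1$. We then determine the worst-case approximation rate for smooth series, for every rank and every $d\le4$, and up to a logarithmic factor for all $d$. For 2D images with relative patch size $h$, ranks one through five give the rates $h^{1/3},h^{2/3},h^{6/5},h^{7/5},h^2$, whereas disjoint patches give $h,h,h^2,h^2,h^2$. Finally, we show that for ranks one and two the best approximations of a nondegenerate smooth 2D series must contain blocks that are blank in every frame.

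## 1. Introduction

Local low-rank methods estimate a series of $N$ images, each with $M$ voxels, by solving

$$
\hat X\in\operatorname*{arg\,min}_{X\in\mathbb C^{M\times N}}\ f(X)+\beta\sum_P R(X_P). \tag{1.1}
$$

Here $f$ is a data term, $X_P$ is the Casorati matrix formed by the rows of $X$ in the spatial patch $P$, and $R$ promotes low rank. Local low-rank models are used in dynamic MRI [15], matrix approximation [9], and dynamic tomography [6]. Disjoint patches produce block artifacts, so the patches are commonly shifted or made to overlap [14].

Lobos, Salazar Cavazos, Nadakuditi, and Fessler [10] developed a smooth optimization framework for (1.1) that includes all shifts of the patches. They obtained their lowest reconstruction errors with the *tail Huber-based regularizer*

$$
R_{\psi,K}(X_P)=\sum_{l>K}\psi(\sigma_l(X_P)), \tag{1.2}
$$

where $K$ is chosen as an estimate of the rank of a single patch.

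This work asks which series the resulting model can represent: *how close is a given series to one whose overlapping patches all have rank at most $K$?* For disjoint patches the Eckart–Young theorem gives the answer. For overlapping patches it does not, because the truncated singular value decompositions disagree on shared voxels. For example, if all overlapping patches have rank one and no row is zero, then the whole series has rank one.

The closest analyses that we know concern other questions. Taylor expansion bounds the approximate rank of a single matrix sampled from a smooth function [16], which suffices for disjoint patches. Wen et al. [17] study set-theoretic relations between image models, and Cai et al. [4] prove inpainting guarantees assuming low-rank patch matrices. For overlapping patches, the elementary construction is to truncate to rank $K$ on each tile of a brick-wall tiling, which gives local rank $(d+1)K$. We are not aware of an earlier bound that improves on this, or of lower bounds that detect the overlap.

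Our contributions are as follows:

- We replace the rank $(d+1)K$ by $K+d$, for arbitrary data and all Huber potentials simultaneously. We show that $K+d$ is optimal for every $K$ and $d$.
- We determine the approximation rates for smooth series, including the fractional rates that occur when fewer than $d$ extra ranks are available.
- We show that small ranks force blank blocks in the best approximations. For $K=1$ we also prove signal loss in (1.1) at finite $\beta$.

The proofs adapt several known ideas. The upper bounds use shifted covers in the style of Ostrand [12] and the triangular-matrix analysis of greedy reduced bases [2, 3]. They also use a tree construction in the spirit of Kaufman's singular map [8]. The lower bounds use a variant of the Lebesgue covering and Hex theorems [5]; related quantitative coloring theorems appear in [7, 11].

Section 2 defines the model. Section 3 treats arbitrary series and Section 4 treats smooth series. Section 5 considers regularized reconstruction, and Section 6 concludes. The appendices contain the main proofs.

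## 2. Local tail regularizers and their zero sets

### 2.1. Patches and potential functions

The voxels form the periodic grid $\Omega=(\mathbb Z/L\mathbb Z)^d$, so $M=L^d$. Distances between voxels are measured in the periodic $\ell_\infty$ metric. We write $x_z\in\mathbb C^N$ for the row of $X$ at voxel $z$, and $X_S$ for the submatrix with rows in $S\subseteq\Omega$. Singular values are nonincreasing and padded with zeros.

A *patch* is any of the $M$ translates of $\{0,\dots,n-1\}^d$, and $h=n/L$ is the relative patch size. When $n$ divides $L$, these are the patches produced by the circular shifts in [10].

A *Huber potential* is an even differentiable function $\psi$ for which $\dot\psi(t)/t$ is bounded, nonnegative, and nonincreasing on $t>0$. We assume that $\psi$ is nonconstant and subtract a constant so that $\psi(0)=0$. Then $\psi(t)>0$ for $t>0$, and $s\mapsto\psi(\sqrt s)$ is concave and nondecreasing. In particular,

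$$
\psi(at)\le a^2\psi(t),\qquad a\ge1. \tag{2.1}
$$

We write $R_\psi=R_{\psi,0}$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $K$ and $d$ unless stated otherwise.

### 2.2. The approximation error

For every $\psi$, the local tail regularizer $\mathcal T_K(X)=\sum_PR_{\psi,K}(X_P)$ vanishes precisely on the closed set

$$
\mathcal Z_K=\{X:\operatorname{rank}X_P\le K\text{ for every patch }P\}.
$$

We study the root-mean-square error

$$
E_K(Y)=M^{-1/2}\min_{X\in\mathcal Z_K}\|X-Y\|_F .
$$

This is the supremum, over $\beta$, of the bias that the regularizer causes on noiseless, fully sampled data.

**Proposition 2.1 (Bias of the tail regularizer).** *Let $\hat X_\beta$ be a global minimizer of $\frac12\|X-Y\|_F^2+\beta\mathcal T_K(X)$, where $\beta>0$. Then*

$$
\|\hat X_\beta-Y\|_F^2+2\beta\mathcal T_K(\hat X_\beta)\le M E_K(Y)^2. \tag{2.2}
$$

*As $\beta\to\infty$, every cluster point of $\hat X_\beta$ is a nearest point to $Y$ in $\mathcal Z_K$.*

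*Proof.* Comparing with a nearest point gives (2.2). Thus $\hat X_\beta$ is bounded and $\mathcal T_K(\hat X_\beta)\to0$. Continuity gives the second statement. ∎

## 3. The rank cost of overlapping patches

The following theorem combines local low-rank approximations into one series that satisfies all the overlapping constraints. Appendix A contains its proof.

**Theorem 3.1 (Sufficiency of $d$ extra ranks).** *Let $K,d\ge1$ and $\kappa=4(d+1)K^2$, and suppose that $(2\kappa+1)n\le L$. Let $S^+$ denote the set of voxels within distance $\kappa n$ of $S$. For every $Y\in\mathbb C^{M\times N}$ there is an $X\in\mathcal Z_{K+d}$ such that:*

*(i) each row $x_z$ lies in the span of the rows of $Y$ in $\{z\}^+$;*

*(ii) for every patch $P$ and every Huber potential $\psi$,*

$$
R_\psi\big((Y-X)_P\big)\le C\,R_{\psi,K}(Y_{P^+}). \tag{3.1}
$$

*The constant $C$ depends only on $K$ and $d$.*

Taking $\psi(t)=t^2$ and summing over patches gives

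$$
E_{K+d}(Y)^2\le \frac{C}{Mn^d}\sum_P\sum_{l>K}\sigma_l(Y_{P^+})^2. \tag{3.2}
$$

With one rank fewer, (3.1) fails for every choice of $\kappa$ and $C$. This follows from the next theorem, proved in Appendix D.

**Theorem 3.2 (Necessity of $d$ extra ranks).** *Fix $K,d\ge1$ and $n\ge2K$. There are $N$ and $c>0$ such that, for every sufficiently large multiple $L$ of $K$, some $Y\in\mathbb C^{M\times N}$ has the following properties:*

*(i) $\sum_{l>K}\sigma_l(Y_S)^2\lesssim |S|(\operatorname{diam}S/L)^2$ for every nonempty $S\subseteq\Omega$;*

*(ii) every $X\in\mathcal Z_{K+d-1}$ has a patch $P$ with $\|(Y-X)_P\|_F\ge c$.*

## 4. Approximation rates for smooth image series

For a $\mathbb Z^d$-periodic function $u:\mathbb R^d\to\mathbb C^N$, let $Y_u$ have rows $u(z/L)$. Let $k_m=\binom{m+d}{d}$ be the number of monomials of degree at most $m$. Every $K\ge1$ can be written uniquely as

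$$
K=k_m+j,\qquad k_m\le K<k_{m+1}. \tag{4.1}
$$

Let $\mathcal E_K$ be the supremum of $E_K(Y_u)$ over periodic $u\in C^{m+1}$ with $\|\partial^\alpha u(t)\|\le1$ for all $t$ and all $|\alpha|\le m+1$. For disjoint patches the corresponding rate is $h^{m+1}$, by Taylor's theorem and Lemma D.2. Overlap changes the rate as follows.

**Theorem 4.1 (Worst-case rates).** *Write $K$ as in (4.1). Suppose that $n\ge2m+2$, and that $N$ is sufficiently large and $h$ sufficiently small in terms of $K$ and $d$.*

*(i) If $j<\min(d,2m+2)$, then*

$$
\mathcal E_K\asymp h^{\,m+\frac{j+1}{2m+3}}.
$$

*(ii) If $j\ge\min(d,2m+3)$, then $\mathcal E_K\asymp h^{m+1}$.*

*(iii) In the remaining case $j=2m+2<d$,*

$$
h^{m+1}\lesssim\mathcal E_K\lesssim h^{m+1}\sqrt{\log(1/h)},
$$

*and the upper bound is sharp when $m=0$.*

*The upper bounds hold for all $n$ and $N$.*

Appendix B proves the upper bounds, and Appendices D and E prove the lower bounds. Case (iii) with $m\ge1$ requires $d\ge5$, so all rates are determined up to constants for $d\le4$.

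**Table 1.** Exponent of $h$ in the worst-case error. The asterisk denotes an additional factor $\sqrt{\log(1/h)}$.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| 2D, disjoint | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 3 |
| 2D, overlapping | 1/3 | 2/3 | 6/5 | 7/5 | 2 | 15/7 | 16/7 | 3 |
| 3D, disjoint | 1 | 1 | 1 | 2 | 2 | 2 | 2 | 2 |
| 3D, overlapping | 1/3 | 2/3 | 1\* | 6/5 | 7/5 | 8/5 | 2 | 2 |

**Remark 4.2.** The exponent $1/3$ has a simple interpretation. Use one temporal profile on each cube of relative side $\ell$, and separate the cubes by blank strips of relative width $h$. The mean squared error is at most of order $\ell^2+h/\ell$, which is smallest for $\ell\asymp h^{1/3}$. For larger ranks the construction uses nested regions at many scales.

For $K\le d$, these rates hold for every nondegenerate series, and not only in the worst case. Call a cube of voxels of side $b=\lfloor n/2\rfloor$ a *block*. Appendix E proves the following theorem.

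**Theorem 4.3 (Individual rates and blank blocks).** *Let $1\le K\le d$ and $n\ge2$. Let $u\in C^1$ be periodic, and suppose that $u(t_0),\partial_1u(t_0),\dots,\partial_Ku(t_0)$ are linearly independent over $\mathbb C$ at some point $t_0$. For small $h$,*

$$
E_K(Y_u)\asymp
\begin{cases}
h^{K/3},&K=1,2,\\
h\sqrt{\log(1/h)},&K=3,\\
h,&K\ge4.
\end{cases}
$$

*If $K\le2$, every nearest point to $Y_u$ in $\mathcal Z_K$ vanishes in all frames on at least $ch^{2K/3-d}$ disjoint blocks in any prescribed neighborhood of $t_0$. Here the constants, and the threshold on $h$, may depend on $u$ and on the neighborhood.*

## 5. Consequences for regularized reconstruction

The dynamic MRI experiments in [10] use $d=2$ and $K=1$. Theorems 3.1 and 3.2 show that the smallest overlapping model that accommodates all approximately locally rank-one 2D series, in the sense of (3.1), has rank three. For rank one, the signal loss in Theorem 4.3 already occurs at finite $\beta$. Appendix F proves the following statement.

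**Corollary 5.1 (Signal loss at finite $\beta$).** *Let $K=1$ and $\psi(t)=t^2$. Let $u$, $t_0$, and $n$ be as in Theorem 4.3, and fix a neighborhood of $t_0$. There is a constant $C$, depending on $u$ and the neighborhood, with the following property. If $h$ is small and*

$$
\beta n^d\ge Ch^{-4/3},
$$

*then every global minimizer $\hat X_\beta$ for the data $Y_u$ has a block in that neighborhood whose mean row has norm less than $\frac12\|u(t_0)\|$.*

**Remark 5.2.** At this threshold the penalty on the true series is still small, since $\beta\mathcal T_1(Y_u)/M\lesssim\beta n^dh^2\asymp h^{2/3}$. The corollary is an asymptotic statement about global minimizers. It does not conflict with the good reconstructions in [10], which use a hyperbola potential, $h=1/16$, and a descent method with an informed initialization.

## 6. Discussion and conclusion

The rank of an individual patch does not by itself determine the rank that an overlapping model needs. The temporal subspace must also change across the image, and in the worst case this takes exactly $d$ further dimensions. With fewer, smooth series are approximated at the rates in Theorem 4.1.

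The constants in Theorem 3.1 grow quickly with $K$, and we have not tried to make the construction practical. We have also not determined whether the logarithm in Theorem 4.1(iii) is needed for $m\ge1$. Finally, for $K>d$ our fractional lower bounds use functions that depend on $h$. The rate for a fixed generic smooth series at those ranks remains open.

## Appendix A. Proof of Theorem 3.1

We let each of $K$ basis vectors be piecewise constant on its own partition. The partitions are staggered so that few vectors change near any one point.

**Lemma A.1 (Staggered partitions).** *Let $k\ge1$, $q\ge0$, and $A=2(q+1)k$. There are $\mathbb Z^q$-periodic partitions $\mathcal P_1,\dots,\mathcal P_k$ of $\mathbb R^q$ such that:*

*(i) each piece has $\ell_\infty$ diameter at most one and is a union of at most $A^q$ half-open cells of the grid $A^{-1}\mathbb Z^q$;*

*(ii) a set of $\ell_\infty$ diameter less than $1/A$ meets at most $k+q$ pieces, counted over all $k$ partitions.*

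*Proof.* The case $q=0$ is trivial. Otherwise, for integers $0\le s<A/2$ and $p\in\mathbb Z^q$, put

$$
U_{s,p}=p+(2s/A)\mathbf 1+[0,1-1/A)^q .
$$

A point is missed by the cubes of index $s$ only if one of its coordinates lies in $[(2s-1)/A,2s/A)$ modulo one. These intervals are disjoint, so each point is missed by at most $q$ indices.

Divide the indices into $k$ groups of $q+1$. Define $\mathcal P_i$ by assigning each point to the cube containing it that has the smallest index in group $i$. This gives (i).

Let $S$ have diameter less than $1/A$. It meets at most one cube of each index. Say that $s$ *cuts* $S$ if a cube of index $s$ meets $S$ without containing it. In each coordinate, at most one multiple of $1/A$ separates points of $S$, and that multiple is an endpoint for exactly one index. Hence at most $q$ indices cut $S$.

The pieces of $\mathcal P_i$ meeting $S$ all come from cutting indices, except possibly for the smallest index in group $i$ whose cube contains $S$. Summing over $i$ gives (ii). ∎

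We use two published results.

- **Complex plank theorem [1].** Given unit vectors $\xi_1,\dots,\xi_p$ in a complex Hilbert space, there is a unit vector $\xi$ with $|\langle\xi,\xi_i\rangle|\ge p^{-1/2}$ for all $i$.
- **Rotfel'd's inequality [13].** If $\varphi:[0,\infty)\to[0,\infty)$ is concave with $\varphi(0)=0$, then $\operatorname{tr}\varphi(G_1+G_2)\le\operatorname{tr}\varphi(G_1)+\operatorname{tr}\varphi(G_2)$ for positive semidefinite $G_1,G_2$.

Applied to Gram matrices with $\varphi(s)=\psi(\sqrt s)$, the second result shows that $R_\psi$ is subadditive over sets of rows.

**Construction.** Apply Lemma A.1 with $k=K$ and $q=d$. Scale by $L/\lfloor L/(An)\rfloor\in[An,2An]$ to obtain partitions of $\Omega$. The pieces have diameter at most $\Delta=2An$. Each patch meets at most $K+d$ pieces and at most $2^d$ cells.

For $B\in\mathcal P_i$, let $B^\circ$ be the set of voxels within distance $(K-i)\Delta$ of $B$. Suppose a cell $Q$ lies in the pieces $B_1,\dots,B_K$, where $B_i\in\mathcal P_i$. Since $K\Delta=\kappa n$,

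$$
Q\subseteq B_K^\circ\subseteq\dots\subseteq B_1^\circ\subseteq\{z\}^+\qquad\text{for every }z\in Q. \tag{A.1}
$$

For a set of voxels $S$, define the ellipsoid

$$
\mathcal B(S)=\Big\{\sum_{z\in S}\xi_zy_z:\|\xi\|_2\le1\Big\}.
$$

By induction on $i$, we choose a vector $v_i(B)\in\mathcal B(B^\circ)$ for each $B\in\mathcal P_i$. Write $W_i(Q)=\operatorname{span}\{v_1(B_1),\dots,v_i(B_i)\}$, with $W_0(Q)=\{0\}$, and put $\gamma=A^{-d/2}$. We require that, for every cell $Q\subseteq B$,

$$
\operatorname{dist}(v_i(B),W_{i-1}(Q))\ge\gamma\max_{v\in\mathcal B(B^\circ)}\operatorname{dist}(v,W_{i-1}(Q)). \tag{A.2}
$$

To make this choice, let $T_Q\xi$ be the projection of $\sum_{z\in B^\circ}\xi_zy_z$ onto $W_{i-1}(Q)^\perp$. If $\xi_Q$ is a leading right singular vector of $T_Q$, then $\|T_Q\xi\|\ge\|T_Q\|\,|\langle\xi,\xi_Q\rangle|$. There are at most $A^d$ cells in $B$, so the plank theorem supplies one $\xi$ that gives (A.2) for all of them.

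For $z\in Q$, let $x_z$ be the orthogonal projection of $y_z$ onto $W_K(Q)$. The rows of $X$ in a patch lie in the span of at most $K+d$ chosen vectors, so $X\in\mathcal Z_{K+d}$. Statement (i) follows from (A.1).

**Error bound.** Fix a cell $Q$ and abbreviate $v_i=v_i(B_i)$ and $W_i=W_i(Q)$. Take any $v_{K+1}\in\mathcal B(Q)$, and put $a_i=\operatorname{dist}(v_i,W_{i-1})$ for $1\le i\le K+1$. By (A.1) and (A.2),

$$
\operatorname{dist}(v_l,W_{i-1})\le a_i/\gamma\quad(l\ge i),\qquad\text{and hence}\qquad a_i\ge\gamma a_{K+1}.
$$

If $a_{K+1}>0$, Gram–Schmidt gives

$$
[v_1,\dots,v_{K+1}]=O\operatorname{diag}(a_1,\dots,a_{K+1})\,U .
$$

Here $O$ has orthonormal columns, and $U$ is unit upper triangular with entries bounded by $1/\gamma$. Thus $\|U^{-1}\|\lesssim1$. All the $v_i$ lie in $\mathcal B(B_1^\circ)$, so

$$
a_{K+1}\lesssim\sigma_{K+1}([v_1,\dots,v_{K+1}])\le\sqrt{K+1}\,\sigma_{K+1}(Y_{B_1^\circ}).
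$$

Now suppose that $Q$ meets the patch $P$. Maximizing over $v_{K+1}$ and using (A.1) gives

$$
\sigma_1((Y-X)_Q)\le C_1\sigma_{K+1}(Y_{P^+})
$$

for some constant $C_1\ge1$. Also $\sigma_l((Y-X)_Q)\le\sigma_l(Y_{P^+})$ for all $l$, because $(Y-X)_Q$ is $Y_Q$ times an orthogonal projector. Use the first estimate for $l\le K$ and the second for $l>K$. With (2.1), this gives

$$
R_\psi((Y-X)_Q)\le(KC_1^2+1)R_{\psi,K}(Y_{P^+}).
$$

Subadditivity over the at most $2^d$ cells meeting $P$ proves (3.1). ∎

## Appendix B. Proof of the upper bounds in Theorem 4.1

If $j\ge d$, apply (3.2) with rank $k_m$ and use Taylor's theorem on each $P^+$. From now on assume that $j<d$, and write $Y=Y_u$. We first satisfy the rank constraints away from a thin set $\Sigma$. We then use Theorem 3.1 to repair the approximation near $\Sigma$.

**Step 1: A multiscale depth function.** Let $\kappa$ be the constant in Theorem 3.1 for rank $k_{m-1}$, with $\kappa=1$ if $m=0$. Put

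$$
H=(2\kappa+1)n,\qquad A=2(j+1)k_m .
$$

Choose an integer $J$ with $2^J\asymp h^{-2/(2m+3)}$. For small $h$ we have $J\ge3j+6$. Since $2^Jh\to0$, we can also choose a real $w\in[2AH,4AH]$ such that $L$ is an integer multiple of $(2^{J+2}-4)w$.

Consider a walker that repeats the depth-first tour of the complete binary tree of height $J$, taking time $w$ to cross an edge. Each tour lasts $(2^{J+2}-4)w$. Let $D(s)\in[0,J]$ be the walker's distance from the root at time $s$. The function $D$ is $L$-periodic and $1/w$-Lipschitz, and has two further properties.

- **(D1)** The fraction of integers $s$ modulo $L$ with $D(s)\le i$ is $O(2^{i-J})$. Indeed, only $O(2^i)$ edges reach such depths, and each is crossed twice per tour.
- **(D2)** If an interval $I$ is shorter than one tour and $D(I)$ has length at most $a$, then $|I|\lesssim2^aw$. Indeed, the visited edges form a subtree of height at most $a+2$, and the walker spends time at most $2w$ on each.

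For a voxel $z$, sort $D(z_1),\dots,D(z_d)$ as $D_{(1)}(z)\le\dots\le D_{(d)}(z)$. Define

$$
\Phi(z)=(D_{(1)}(z),\dots,D_{(j)}(z)),\qquad \mu(z)=D_{(j)}(z),\qquad \Sigma=\{z:D_{(j+1)}(z)\le3j+5\},
$$

with $\mu=0$ when $j=0$. Each $D_{(i)}$ is $1/w$-Lipschitz.

Take the $k_m$ partitions of $\mathbb R^j$ from Lemma A.1, and index them by the multi-indices $\alpha\in\mathbb N_0^d$ with $|\alpha|\le m$. Join two voxels outside $\Sigma$ if their distance is at most $H$ and their $\Phi$-values lie in the same piece of $\mathcal P_\alpha$. Call the connected components of this graph *$\alpha$-classes*.

**Step 2: Size of the classes.** We claim that the $\alpha$-class of $z$ lies within distance $O(2^{J-\mu(z)}n)$ of $z$.

Take a path $z=z^0,\dots,z^p$ in the class, lifted to $\mathbb Z^d$ with steps of length at most $H$. Fix a coordinate $\nu$, and let $I$ be the smallest real interval containing all the $z^s_\nu$.

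The pieces of $\mathcal P_\alpha$ have diameter at most one. Hence each $D(z^s_\nu)$ is either within one of an entry of $\Phi(z)$, or at least $\mu(z)-1$. Since $H/w\le1/2$, every value of $D$ on $I$ is within $1/2$ of some $D(z^s_\nu)$. The interval $D(I)$ therefore has length at most

$$
3j+J-\mu(z)+2. \tag{B.1}
$$

If $I$ is shorter than one tour, (D2) proves the claim for this coordinate.

Otherwise $D(I)=[0,J]$, and (B.1) gives $\mu(z)\le3j+2$. At every $z^s$, the $j$ smallest depths are then at most $3j+3$. The others exceed $3j+5$, because $z^s\notin\Sigma$. Thus $D$ cannot take the value $3j+4$ on $I$, which is a contradiction.

**Step 3: Approximation away from $\Sigma$.** Choose a representative of each $\alpha$-class, and let $\tau_\alpha(z)$ represent the class of $z$. For $z\notin\Sigma$, let $\tilde y_z$ be the orthogonal projection of $y_z$ onto

$$
W(z)=\operatorname{span}\{\partial^\alpha u(\tau_\alpha(z)/L):|\alpha|\le m\}.
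$$

On $\Sigma$ put $\tilde y_z=y_z$.

Let $S$ have diameter at most $H$ and avoid $\Sigma$. Then $\Phi(S)$ has diameter less than $1/A$. Two voxels of $S$ that map into the same piece of $\mathcal P_\alpha$ belong to the same $\alpha$-class. Lemma A.1 therefore gives

$$
\operatorname{rank}\tilde Y_S\le k_m+j=K. \tag{B.2}
$$

To bound the error we argue as in Abel–Gontcharoff interpolation. Put $\rho=2^{J-\mu(z)}h$ and $\delta_\alpha=\operatorname{dist}(\partial^\alpha u(z/L),W(z))$. Expanding $\partial^\alpha u(\tau_\alpha(z)/L)\in W(z)$ about $z/L$, and using Step 2, gives

$$
\delta_\alpha\lesssim\rho^{m+1-|\alpha|}+\sum_{|\alpha|<|\alpha'|\le m}\rho^{|\alpha'|-|\alpha|}\delta_{\alpha'} .
$$

Downward induction on $|\alpha|$ gives $\delta_\alpha\lesssim\rho^{m+1-|\alpha|}$. In particular,

$$
\|\tilde y_z-y_z\|\lesssim(2^{J-\mu(z)}h)^{m+1}\lesssim h^m. \tag{B.3}
$$

By (D1), the fraction of voxels with $\mu(z)\le J-i$ is $O(2^{-ij})$. Hence

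$$
M^{-1}\|\tilde Y-Y\|_F^2\lesssim h^{2m+2}\sum_{i=0}^J2^{i(2m+2-j)}. \tag{B.4}
$$

**Step 4: Repair near $\Sigma$.** If $m\ge1$, apply Theorem 3.1 to $\tilde Y$ with rank $k_{m-1}$, and call the result $G$. Since

$$
k_m-k_{m-1}=\binom{m+d-1}{d-1}\ge d,
$$

we have $G\in\mathcal Z_K$. If $m=0$, put $G=0$. In both cases each row $g_z$ lies in the span of the rows of $\tilde Y$ in $\{z\}^+$. Moreover,

$$
\|(G-\tilde Y)_P\|_F^2\lesssim n^dh^{2m}\quad\text{for every patch }P. \tag{B.5}
$$

For $m\ge1$ this follows from (3.1), (B.3), and the Taylor expansion of $u$ to degree $m-1$. For $m=0$ it follows from $\|\tilde y_z\|\le1$.

Let $\Sigma'$ be the set of voxels within distance $(\kappa+1)n$ of $\Sigma$. Define $X=G$ on $\Sigma'$ and $X=\tilde Y$ elsewhere. A patch contained in $\Sigma'$ has rank at most $K$. For any other patch $P$, the set $P^+$ avoids $\Sigma$ and has diameter at most $H$. All rows of $X_P$ lie in the row span of $\tilde Y_{P^+}$, so (B.2) applies. Thus $X\in\mathcal Z_K$.

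The corner of any patch meeting $\Sigma'$ satisfies $D_{(j+1)}\le3j+6$. By (D1), there are $O(M2^{-J(j+1)})$ such patches. Each voxel lies in $n^d$ patches, so (B.4) and (B.5) give

$$
E_K(Y)^2\lesssim h^{2m}2^{-J(j+1)}+h^{2m+2}\sum_{i=0}^J2^{i(2m+2-j)}.
$$

With our choice of $J$, the right side has order $h^{2m+2(j+1)/(2m+3)}$ if $j<2m+2$. It has order $h^{2m+2}\log(1/h)$ if $j=2m+2$, and order $h^{2m+2}$ if $j>2m+2$. ∎

## Appendix C. A topological lemma

Subdivide $[0,r]^q$ into unit cubes. A *face* is a nonempty face, of any dimension, of one of these cubes, including the cube itself. Let $o_F$ be the center of $F$. Two faces are *incident* if one contains the other. A *flat* is a nonempty affine subspace of $\mathbb R^q$. Distances in $\mathbb R^q$ are now Euclidean.

**Lemma C.1.** *Let $r\ge2q^{3/2}$. Suppose each face $F$ has a level $\lambda(F)\in\{0,\dots,q-1\}$ and a flat $\mathcal A_F$ of dimension at most $\lambda(F)$. Suppose incident faces of equal level have the same flat. Then some face $F$ in the boundary of $[0,r]^q$ satisfies*

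$$
\operatorname{dist}(o_F,\mathcal A_F)\ge r/(4q).
$$

*Proof.* Let $\theta_F(t)$ be the barycentric coordinates of $t$ in the barycentric subdivision. They are continuous and sum to one, and the faces with $\theta_F(t)>0$ are pairwise incident. Put

$$
s_i(t)=\min\Big\{1,\ q\sum_{\lambda(F)=i}\theta_F(t)\Big\}.
$$

Where $s_i(t)>0$, the level-$i$ faces with $\theta_F(t)>0$ share a flat, which is locally constant in $t$. Let $\pi_i^t$ be the orthogonal projection onto it, and define

$$
T_i^t(x)=x+s_i(t)(\pi_i^t(x)-x).
$$

Where $s_i(t)=0$, let $T_i^t$ be the identity. Then

$$
p(t)=T_{q-1}^t\circ\dots\circ T_0^t(t)
$$

is a continuous map from $[0,r]^q$ to $\mathbb R^q$.

At each $t$, some $s_i(t)$ equals one. The point obtained after applying $T_i^t$ then lies in a flat of dimension at most $i$. Each of the remaining $q-1-i$ maps depends on one real parameter and a choice among finitely many flats. The image of $p$ is therefore contained in finitely many polynomial images of $\mathbb R^{q-1}$. Hence it has measure zero.

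Suppose the conclusion fails, and let $t$ lie in the boundary of the cube. Every face with $\theta_F(t)>0$ is a boundary face and satisfies $\|t-o_F\|\le\sqrt q/2\le r/(4q)$. Each $T_i^t$ is $1$-Lipschitz, so

$$
\|p(t)-t\|\le\sum_i\|T_i^t(t)-t\|<r/2.
$$

By compactness, the straight-line homotopy from the identity to $p$, restricted to the boundary, avoids a neighborhood of the center of the cube. By the Brouwer degree, the image of $p$ contains that neighborhood. This is a contradiction. ∎

We apply the lemma to the following arrangement of blocks. For $q\le d$ and $(r+1)b\le L$, a *$q$-slab of size $r$* consists of the disjoint blocks

$$
B_a=z_0+b(a,0)+\{0,\dots,b-1\}^d,\qquad a\in\{0,\dots,r\}^q .
$$

Given $X\in\mathcal Z_K$, let $V_F$ be the span of the rows of $X$ in the blocks indexed by the vertices of $F$. These blocks fit in one patch, so

$$
\dim V_F\le K,\qquad F\subseteq F'\ \Longrightarrow\ V_F\subseteq V_{F'}. \tag{C.1}
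$$

In particular, incident faces whose spans have equal dimension have equal spans. We also note that disjoint slabs of size $r$ can cover a fraction at least $2^{-d}$ of any cube of voxels of side at least $(r+1)b$.

## Appendix D. Proofs of Theorem 3.2 and the lower bounds in Theorem 4.1

**Lemma D.1 (Rank loss or a long region of constant span).** *Let $n\ge2$, $1\le q\le d$, $k\ge1$, and $K=k+q-1$. Put*

$$
g(t)=\big(e^{2\pi\mathrm i pt_\nu}\big)_{1\le\nu\le d,\ 0\le p\le K}.
$$

*Let $1/\ell$ be an integer with $h/c_0\le\ell\le c_0$, where $c_0=c_0(K,d)>0$ is sufficiently small. Suppose $Y$ has rows $(\phi_z,\varepsilon g(z/(\ell L)))$. Suppose also that, on every block, the matrix with rows $\phi_z$ has $k$th singular value at least $\delta b^{d/2}$.*

*Let $X\in\mathcal Z_K$ and $r=\lceil4q^2K\ell L/b\rceil$. Then every $q$-slab of size $r$ contains either*

*(a) a block $B$ with $\|(X-Y)_B\|_F^2\ge\delta^2b^d$, or*

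*(b) a union $S$ of at most $r+1$ blocks with $\|(X-Y)_S\|_F^2\gtrsim\varepsilon^2rb^d$.*

*Proof.* Small $c_0$ ensures that $r\ge2q^{3/2}$, $(r+1)b\le L$, and $\ell L\ge2K$. If $X$ has rank less than $k$ on a block of the slab, the Eckart–Young theorem gives (a).

Otherwise, $\lambda(F)=\dim V_F-k$ lies in $\{0,\dots,q-1\}$. Join incident faces of equal level. In each connected component choose one face, and use its center as the zero-dimensional flat of every face in the component.

By Lemma C.1, some component contains two centers that differ by at least $r/(4q^2)$ in a coordinate $\nu$. By (C.1), all faces of this component have the same span $V$. The $\nu$th coordinates of their vertices include at least $r/(4q^2)$ consecutive integers. Choose one such vertex for each integer, and let $S$ be the union of the corresponding blocks. Their ranges of $z_\nu$ tile an interval of integers $I$ with

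$$
|I|\ge rb/(4q^2)\ge K\ell L.
$$

Consider the $K+1$ columns of $Y_S$ given by $\varepsilon e^{2\pi\mathrm i pz_\nu/(\ell L)}$. Their Gram matrix is $\varepsilon^2b^{d-1}$ times a matrix with diagonal entries $|I|$. Its off-diagonal entries are geometric sums of modulus at most $1/\sin(\pi/(\ell L))\le\ell L/2$. Gershgorin's theorem gives

$$
\sigma_{K+1}(Y_S)^2\ge\varepsilon^2b^{d-1}|I|/2.
$$

Since $\operatorname{rank}X_S\le\dim V\le K$, this proves (b). ∎

*Proof of Theorem 3.2.* Apply Lemma D.1 with rank $K+d-1$, $k=K$, $q=d$, $\varepsilon=1$, and a fixed small $\ell$. Let $\phi_z$ be the standard basis vector of $\mathbb C^K$ indexed by $z_1$ modulo $K$. Since $b\ge K$, we may take $\delta=b^{-d/2}$. Either alternative gives a block whose error is bounded below independently of $L$, which proves (ii).

For (i), replace the $g$-coordinates on $S$ by their value at one voxel of $S$. This changes each row by $O(\operatorname{diam}S/L)$ and leaves at most $K$ distinct rows. ∎

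**Lemma D.2.** *Let $\phi^{(m)}(t)=(e^{2\pi\mathrm i\alpha\cdot t})_{\alpha\in\mathbb N_0^d,\,|\alpha|\le m}$. If $B$ is a cube of voxels of side $s$, with $m+1\le s\le L/2$, then*

$$
\sigma_{k_m}\big((Y_{\phi^{(m)}})_B\big)\ge c(m,d)\,s^{d/2}(s/L)^m .
$$

*Proof.* Translation multiplies the columns by phases, so take $B=\{0,\dots,s-1\}^d$. Put $\zeta_\nu=(L/s)(e^{2\pi\mathrm iz_\nu/L}-1)$. A combination of the columns with a unit coefficient vector is a polynomial of degree at most $m$ in $\zeta$. Its coefficient vector has norm $\gtrsim(s/L)^m$, because re-expanding a polynomial about $(1,\dots,1)$ is a fixed invertible linear map.

Let $p=\lfloor s/(m+1)\rfloor$. The cube $B$ contains $p^d\asymp s^d$ disjoint product grids with $m+1$ nodes per axis and spacing $p$. On each axis of such a grid, the values of $\zeta_\nu$ are bounded by $2\pi$ and separated by at least $4p/s\ge2/(m+1)$. Tensor-product Lagrange interpolation shows that the squared moduli of the polynomial's values on each grid sum to $\gtrsim(s/L)^{2m}$. Summing over the grids proves the lemma. ∎

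*Proof of the lower bounds in Theorem 4.1.* We pad the examples with zero frames if necessary. First take $u=c\phi^{(m+1)}$ for a small constant $c$. Since $K<k_{m+1}$ and $n\ge m+2$, Lemma D.2 and the Eckart–Young theorem on each patch give $\mathcal E_K\gtrsim h^{m+1}$.

Now let $j<d$. Choose $\ell\asymp h^{(2m+1)/(2m+3)}$ with $1/\ell$ an integer, and put

$$
u(t)=c\big(\phi^{(m)}(t),\ \ell^{m+1}g(t/\ell)\big).
$$

For a small constant $c$, this function satisfies the required derivative bounds. Lemma D.1 applies with $k=k_m$, $q=j+1$, $\delta\asymp h^m$, and $\varepsilon\asymp\ell^{m+1}$. Here

$$
r\asymp\ell/h\asymp h^{-2/(2m+3)},\qquad \varepsilon^2r\asymp h^{2m}.
$$

Every slab therefore has squared error $\gtrsim b^dh^{2m}$. Summing over $\asymp M/(b^dr^{j+1})$ disjoint slabs gives

$$
\mathcal E_K^2\gtrsim h^{2m}r^{-(j+1)}\asymp h^{2m+2(j+1)/(2m+3)}.
$$

The logarithmic lower bound for $m=0$ follows from Theorem 4.3 with $K=3$ and $u=c\phi^{(1)}$. ∎

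## Appendix E. Proof of Theorem 4.3

The upper bounds are those of Appendix B with $m=0$ and $j=K-1$. In this appendix constants may depend on $u$.

Fix $X\in\mathcal Z_K$ and write $Y=Y_u$. We use $K$-slabs whose voxels $z$ satisfy $z/L\in\mathcal U$, where $\mathcal U$ is a sufficiently small fixed cube about $t_0$. Let $\bar x_a$ and $\bar y_a$ be the mean rows of $X$ and $Y$ on $B_a$, and put $e_a=\|\bar x_a-\bar y_a\|$. Then

$$
b^de_a^2\le\|(X-Y)_{B_a}\|_F^2. \tag{E.1}
$$

Call a block *blank* if $X$ vanishes on it. A blank block has $e_a\gtrsim1$.

**Step 1: One scale.** We claim that a slab of size $r\ge2K^{3/2}$ with no blank block has a boundary vertex $a$ with

$$
e_a\gtrsim rh. \tag{E.2}
$$

Give $F$ the level $\dim V_F-1\in\{0,\dots,K-1\}$. For each space $V$ occurring among the $V_F$, let $S_V$ be the set of boundary vertices $a$ with $V_{\{a\}}\subseteq V$.

Suppose that each $S_V$ lies within distance $r/(8K)$ of a flat of dimension at most $\dim V-1$. Assign that flat to all faces with span $V$. The center of a boundary face $F$ is an average of points of $S_{V_F}$, so it too is within $r/(8K)$ of its flat. This contradicts Lemma C.1.

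Hence, for some $V$ of dimension $p$, we can successively choose $a^0,\dots,a^p\in S_V$, each after the first at distance more than $r/(8K)$ from the affine hull of its predecessors. The real vectors $(1,a^i/r)$ are bounded and span a parallelepiped of volume at least $(8K)^{-p}$. The matrix with these columns therefore has smallest singular value $\gtrsim1$.

Put $\rho=rb/L\asymp rh$, so that $\rho\le1$. By the continuity of the derivatives of $u$,

$$
\bar y_a=\bar y_0+\rho\sum_{\nu=1}^K\frac{a_\nu}{r}\,\partial_\nu u(t_0)+O(\eta\rho),
$$

where $\eta$ can be made arbitrarily small by shrinking $\mathcal U$. The matrix $[\bar y_0,\partial_1u(t_0),\dots,\partial_Ku(t_0)]$ has smallest singular value $\gtrsim1$. Consequently,

$$
\sigma_{p+1}([\bar y_{a^0},\dots,\bar y_{a^p}])\gtrsim\rho .
$$

The vectors $\bar x_{a^0},\dots,\bar x_{a^p}$ lie in the $p$-dimensional space $V$. The Eckart–Young theorem now gives (E.2).

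**Step 2: Summing over scales.** Consider a slab of size $r_*$ with no blank block, and put $r_0=4K^{3/2}$. For $r_0\le r\le r_*$, it contains $\gtrsim(r_*/r)^K$ disjoint slabs of size $r$. Each contains $\gtrsim r$ concentric slabs with sizes in $[r/2,r]$ and with disjoint boundaries.

By (E.2), a fraction $\gtrsim r^{1-K}$ of the blocks satisfies $e_a\ge c_1rh$. For any $e\ge0$, the sum of $(rh)^2$ over dyadic $r$ with $c_1rh\le e$ is $O(e^2)$. The average of $e_a^2$ over the slab is therefore at least a constant times

$$
h^2\sum_{\substack{r_0\le r\le r_*\\ r\text{ dyadic}}}r^{3-K}. \tag{E.3}
$$

If the slab contains a blank block, the average is instead $\gtrsim r_*^{-K}$. Cover a fixed fraction of $\mathcal U$ by disjoint slabs and use (E.1). This gives

$$
E_K(Y)^2\gtrsim\min\Big\{r_*^{-K},\ h^2\sum_{\substack{r_0\le r\le r_*\\ r\text{ dyadic}}}r^{3-K}\Big\}.
$$

Take $r_*\asymp h^{-2/3}$ for $K\le2$, $r_*\asymp h^{-1/2}$ for $K=3$, and a sufficiently large constant $r_*$ for $K\ge4$. In each case $r_*h\to0$, so the slabs fit in $\mathcal U$. These choices give the stated lower bounds.

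**Step 3: Blank blocks.** Let $K\le2$, let $X$ be a nearest point, and take $r_*=\lceil\Lambda h^{-2/3}\rceil$. By (E.3), a slab with no blank block has average squared error $\gtrsim\Lambda^{3-K}h^{2K/3}$. We also know that $E_K(Y)^2\lesssim h^{2K/3}$. For a sufficiently large constant $\Lambda$, at least half of the disjoint slabs must therefore contain a blank block. There are $\asymp h^{-d}r_*^{-K}\asymp h^{2K/3-d}$ slabs. ∎

## Appendix F. Proof of Corollary 5.1

Write $X=\hat X_\beta$ and $Y=Y_u$. Let $\bar x(z)$ and $\bar y(z)$ be their mean rows on the block with corner $z$. Let $P_z$ be the patch with corner $z$, and let $\mathbf e_1$ be the first coordinate vector. For $v\ne0$, let $\Pi(v)$ be the orthogonal projector onto $\mathbb Cv$.

Suppose that $\|\bar x(z)\|\ge\frac12\|u(t_0)\|$ for all blocks in the neighborhood. In operator norm, $\|\Pi(v)-\Pi(v')\|=\operatorname{dist}(v,\mathbb Cv')/\|v\|$. In a sufficiently small neighborhood of $t_0$, this gives

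$$
\begin{aligned}
\|\Pi(\bar x(z))-\Pi(\bar y(z))\|&\lesssim\|\bar x(z)-\bar y(z)\|,\\
\|\Pi(\bar x(z))-\Pi(\bar x(z+b\mathbf e_1))\|&\lesssim n^{-d/2}\sigma_2(X_{P_z}),\\
\|\Pi(\bar y(z))-\Pi(\bar y(z+rb\mathbf e_1))\|&\gtrsim rh .
\end{aligned}
$$

The second estimate holds because both means lie within $b^{-d/2}\sigma_2(X_{P_z})$ of the row space of a best rank-one approximation of $X_{P_z}$. The third holds for small $rh$, by the independence of $u(t_0)$ and $\partial_1u(t_0)$.

Apply the triangle inequality along $r$ consecutive steps, square, and average over $z$ in a smaller fixed neighborhood. Using (2.2) and $E_1(Y)^2\lesssim h^{2/3}$, we obtain

$$
r^2h^2\lesssim\frac{\|X-Y\|_F^2}{M}+\frac{r^2\,\mathcal T_1(X)}{Mn^d}\lesssim h^{2/3}\Big(1+\frac{r^2}{\beta n^d}\Big).
$$

Take $r=\lceil\Lambda h^{-2/3}\rceil$, with the constant $\Lambda$ large enough to absorb the first term on the right. Then $\beta n^d\lesssim h^{-4/3}$, which contradicts the hypothesis when $C$ is large. ∎
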